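# Concurrent bandits in over-crowded networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ channels shared by a crowd of users that may be far larger than $K$. Users join and leave at arbitrary times without notice, and each has her own unknown mean reward on every channel. They have no identities, common clock or knowledge of their number, and they observe only the outcomes of their own transmissions. We give an algorithm whose regret against the best assignment of the users currently present is $O(K^5\sqrt{ST}\log^6T)$, where $S$ is the total number of users in $T$ rounds. The bound holds however many users are present at once. For fixed $K$ it is optimal up to logarithmic factors, even for a central scheduler. The algorithm rests on a backoff rule in which a user slows down only when her attempt coincides with another attempt. We also prove that this guarantee is unattainable without a collision indicator, or if successful users never yield.

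## 1 Introduction

This paper studies how users can learn to share a set of channels when there are too many of them to be served. We first describe the background and the difficulty that a crowd creates, then review earlier work and state our results.

### 1.1 Over-crowded cognitive radio networks

Secondary users in a cognitive radio network compete for channels of unknown quality, without central control. Avner and Mannor [4] asked for a learning algorithm that needs no side channel, does not know the number of users, and keeps working as users come and go. Their algorithm, MEGA, combines $\epsilon$-greedy learning with persistence and polynomial backoff.

They assumed that there are at least as many channels as users, and set over-crowded networks aside as a separate problem. In an open network, however, nobody can enforce this assumption. They also left open a regret analysis for a changing population, the case of users with different views of the channels, and the role of the collision indicator.

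### 1.2 Multi-armed bandits

Channels are modeled as the arms of a stochastic Multi-Armed Bandit (MAB) [2]. When users have different views, the system must learn which users should transmit, as well as where. With one channel and $S$ users, a central scheduler faces an $S$-armed bandit, and its worst-case regret over $T$ rounds is of order $\sqrt{ST}$ [3]. We ask whether an anonymous, changing crowd can reach this rate by itself.

### 1.3 A crowd playing a MAB

In an over-crowded network most users must be silent, and a silent user observes nothing. To discover that a channel has been vacated she must transmit on it. If the channel is still occupied, she destroys a transmission.

A single waiting user balances these two risks by making about $\sqrt T$ attempts. If $S$ users do so, the loss is $S\sqrt T$, which is linear once $S$ reaches $\sqrt T$. The users must therefore slow down according to the size of a crowd they cannot see. Yet any one of them may be the last to remain after the others leave, and must then notice in time.

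### 1.4 Related work

Multi-user bandits are surveyed in [9]. For a changing population with common means, Rosenski, Shamir and Szlak [20] obtain regret $\tilde O(\sqrt{ST})$. They assume at most $K$ users at a time, a shared clock, a known gap between the means and a known bound on $S$. Boursier and Perchet [8] remove the clock for users who never leave.

The work closest to ours is that of Fan, Zhao, Li and Wang [13], which allows arbitrary arrivals and departures without a clock. It assumes common means and at most $m\le K/2$ users at a time. Its bound contains a term $m^{3/2}S\sqrt{T\log T}$ and a gap-dependent term. Recent work on dynamic stable matching [11] also assumes at most $K$ users at a time. User-dependent means have been treated for fixed, synchronized populations [7, 23].

Results for more users than channels concern other settings. Lugosi and Mehrabian [16] consider a fixed population of $N$ users with common means, in which surplus users may quit for good. Their bounds are exponential in $N/K$. Other models give colliding users positive rewards [5, 17], or activate a fixed population independently in each round [1, 19].

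Backoff is a classical tool of contention resolution [18, 6, 10]. There, a user needs one successful slot and then exits. Here, the best users must hold the channels almost all the time, while the others keep checking.

We borrow several ideas. Sending bits through deliberate collisions follows [8]. Optimistic matching appears in [14], and with infrequent updates in [23]. The counting in Lemma 4 is a form of the backwards analysis used for random sampling in optimization [12, 21].

### 1.5 Contribution

Our main result, Theorem 1, is an algorithm with regret $O(K^5\sqrt{ST}\log^6T)$ for every schedule of arrivals and departures and all user-dependent means. Its only inputs are $K$ and $T$. For fixed $K$, it has sub-linear regret up to $S=T/\mathrm{polylog}\,T$, and no algorithm has sub-linear worst-case regret when $S$ is of order $T$. To our knowledge, it is the first algorithm to attain the centralized rate for a changing population with no limit on the number of simultaneous users.

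Theorem 2 shows that two features of the algorithm are necessary: the collision indicator, and the willingness of a successful user to yield. The first contrasts with networks that have enough channels, where $\sqrt T$ regret is possible without the indicator [16, 15].

Section 2 defines the model. Section 3 presents the algorithm and its analysis, Section 4 gives the lower bounds, and Section 5 concludes. Most proofs are in the supplementary material.

## 2 Framework

There are $K\ge1$ channels with common labels, $T\ge2$ rounds and $S\ge1$ users. User $u$ is present during an interval $[a_u,d_u]\subseteq[1,T]$. The intervals are arbitrary and fixed in advance. We write $P_t$ for the set of users present in round $t$, and place no restriction on $|P_t|$.

In each round, each present user transmits on one channel or stays silent. If $u$ is alone on channel $k$, her transmission is *clear*. She then receives an independent reward in $[0,1]$, drawn from a fixed distribution with mean $\mu_{u,k}$. Users who transmit on the same channel *collide* and receive zero. A transmitting user observes her reward and whether she collided. A silent user observes nothing.

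All users run the same policy with private randomness. They know $K$ and $T$. They do not know $S$, the means, the current round number or their own departure times.

Let $\mathrm{OPT}_t$ be the largest total mean of a matching between $P_t$ and the channels. The expected regret is

$$\mathbb E[R(T)]=\sum_{t=1}^T\mathrm{OPT}_t-\mathbb E[\text{total reward of all users}].$$

With common means and $|P_t|\le K$, this is the system-wide regret of [4].

We write $\mathcal F_t$ for the history of the whole system through round $t$. Constants in $O(\cdot)$ are universal.

## 3 Arbitrary number of users

The policy follows four principles.

1. Colliding with the occupant of a channel says nothing about the size of the crowd. A user should back off only when her attempt meets another attempt.
2. An occupant should pause briefly when disturbed, so that these two cases can be told apart.
3. Overlapping exchanges may be garbled, so only a small fraction of attempts should be allowed to change the assignment.
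4. A user who improves the assignment, or loses her channel, should restart her backoff.

### 3.1 The BORA algorithm

The Backoff On Rival Attempts (BORA) algorithm uses the constants

$$L=\lceil\log_2T\rceil,\qquad b=K(L+1),\qquad M=K(2b+3)+K^2+5,\qquad J=10^6KML^3.$$

Thus $M=O(K^2L)$ and $J=O(K^3L^4)$.

A user may be the *holder* of a channel. Otherwise she is *waiting*. She is *engaged* while carrying out a ping, a call or a summons, all defined below, and *free* at other times.

> **Algorithm 1: BORA**
>
> On arrival the user is free and waiting, with failure count $f=0$. In every round:
>
> 1. *Tick* with probability $r=2^{-\min\{L,\lfloor f/(13L)\rfloor\}}$.
> 2. Take the first action that applies.
>    - If engaged, continue. A tick made while engaged *fails*.
>    - After a tick, start a call with probability $1/J$, and a ping otherwise.
>    - If the last two rounds were regular transmissions that both collided, *pause*: stay silent.
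>    - If holding a channel, make a *regular transmission* on it.
>    - Stay silent.
> 3. If the last three rounds were regular transmissions with outcomes clear, collision, clear, become *summoned*.
> 4. Add to $f$ the number of ticks found to have failed in this round.
> 5. Reset $f$ to $0$ at the end of a useful call of her own. Do the same at the end of any call or summons that she entered as a holder and leaves without a channel.

**Indices.** User $u$ keeps an index $w_{u,k}$ for each channel, initially $1$. Her *samples* of channel $k$ are the rewards of her clear regular transmissions on it. Whenever their number $n$ reaches a power of two, she sets $w_{u,k}$ to

$$\min\{1,\hat\mu_{u,k}+\sqrt{2L/n}\},$$

rounded up to a multiple of $2^{-L}$. Here $\hat\mu_{u,k}$ is the sample mean. Her index vector fits in $b$ bits. The *weight* of a matching is the sum of its indices.

**Pings.** A ping lasts four rounds. The user transmits on channel 1 in the first three. If all three transmissions collide, the tick that started the ping *fails*. In the fourth round a holder transmits on her own channel, and a waiting user is silent.

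**Calls.** A call lasts $M$ rounds. The caller gives up her channel, if she has one, and proceeds in three parts.

1. *Reading.* For $k=1,\dots,K$ in turn, the caller is silent for one round, transmits on $k$ for one round, is silent for one more, and then transmits on $k$ for $2b$ rounds. The single transmission is the *knock*. It reveals whether $k$ has a holder, and summons her. During the $2b$ rounds, the holder transmits on $k$ in every odd round, and in round $2i$ exactly when the $i$-th bit of her index vector is $1$. The caller reads these bits from her collisions. The holder then transmits on $k$ in every round until part 3.

2. *Writing.* The caller computes a maximum-weight matching of herself and the holders she found. The call is *useful* if its weight strictly exceeds the total index of these users on their former channels. In that case each matched user's *target* is her channel in the matching. Otherwise each user's target is her former channel, if any. This part has $K^2$ rounds, indexed by pairs $(k,j)$. In round $(k,j)$ the caller transmits on $k$ if its holder has target $j$, and is silent otherwise. The holder of $k$ adopts $j$ if $(k,j)$ is her only collision among the rounds $(k,\cdot)$. If there is no such $j$, she has no target.

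3. *Claiming.* The summoned holders give up their channels. For five rounds, every participant with a target transmits on it, and the others are silent. A participant becomes the holder of her target if all five transmissions are clear. All other participants become waiting.

A summoned holder infers her position in the call from her channel number. She plays her part to the end even if the summons was spurious. Likewise, a caller acts on whatever bits she reads.

The backoff rule works because of the birthday effect. If the users together tick at rate $\rho$, coincidences occur at rate about $\rho^2$. Each user absorbs only $O(L^2)$ failures before reaching her lowest rate. Ignoring resets, this gives $\rho^2T\lesssim S$, and hence about $\sqrt{ST}$ ticks in total.

In the other direction, a user slows down to rate $r$ only after the system has produced about $1/r$ ticks. Her delay in noticing a vacancy can be charged to those ticks. The analysis makes both statements precise.

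### 3.2 Analysis of the BORA algorithm

We assume throughout that

$$S\le T/(K^8L^{12}),\tag{1}$$

since otherwise Theorem 1 follows from the trivial bound $KT$.

Let $r_u(t)$ be the tick probability, or *rate*, of user $u$ in round $t$, and let $\rho_t=\sum_{u\in P_t}r_u(t)$. Let $H_t$ be the set of holders at the start of round $t$, and $A_t$ their assignment to channels. Write $w_t(A_t)$ for its weight, and $v_t(X)$ for the maximum weight of a matching of a set $X$ of users. User $u\in P_t$ is *wanted* in round $t$ if $v_t(H_t\cup\{u\})>w_t(A_t)$.

An *event* is a round of the form $a_u$ (an arrival), a round of the form $d_u+1$ (a departure), or the first round in which a recomputed index is in force. The number of events is at most

$$2S+SK(L+1)\le D:=4SKL.$$

**Definition 1.** Round $t$ is *quiet* if $[t-3M,t-1]$ contains no event and no start of a call, and $[t-6,t-1]$ contains no tick.

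A call starting in round $t$ is *clean* if $t$ is quiet, there is no other tick in $[t,t+M-1]$, and there is no event in $[t,t+M]$. All other calls are *dirty*.

**Lemma 1.**

1. No channel ever has two holders.
2. At the start of a quiet round all users are free, and the last two rounds of every holder were clear regular transmissions.
3. Suppose that $u$ starts a call in a quiet round $t$, with no arrival or departure in $[t,t+M]$. As long as there is no other tick, no rate changes before round $t+M$. If the call is clean, it is useful exactly when $u$ is wanted in round $t$. A useful clean call installs a maximum-weight matching of $H_t\cup\{u\}$. Any other clean call restores $A_t$.

*Proof.* (1) A holder is absent from her channel for at most four consecutive rounds, the worst case being a pause followed by a ping. Suppose that two users hold $k$, and consider the claims by which they last obtained it. From the start of the earlier claim, its author transmits on $k$ at least once in every five rounds. The other claim therefore meets a collision, which is a contradiction.

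(2) A summons requires another user to transmit on the holder's channel in some round $x$, but not in $x-1$ or $x+1$. A user transmits on someone else's channel only while calling, pinging or claiming. Pings and claims do so in blocks of three and five rounds. Hence $x$ lies inside a call, or $x+1$ is a departure.

If $t$ is quiet, all earlier calls have ended by round $t-2M-2$, and all summonses by round $t-M-2$. All pings have ended by round $t-4$, and there are no collisions in $[t-4,t-1]$. The claim follows.

(3) By (2), each holder sees only clear rounds until the knock on her channel, so she is summoned at the intended time. Until part 3, the only users on any channel are its holder and the caller. All bits and targets are therefore read correctly. The targets are distinct, so all claims succeed. No tick fails, and resets occur only at the end of round $t+M-1$. In a clean call the indices also stay fixed. ∎

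**Definition 2.** Round $t$ is *calm* if all of the following hold:

- it is quiet and is not an event;
- $[t,t+M]$ contains no arrival or departure;
- $\rho_t\le1/(2M)$;
- every holder needs more than $M$ further samples of her channel before her next index update.

A calm round without a tick is *steady*.

Quietness and calmness are determined by $\mathcal F_{t-1}$. In a steady round the transmissions are exactly those of $A_t$, and each yields a sample. Write $\mu(A_t)$ for their total mean. The expected regret is at most the expected sum of three components, due to collisions, availability and exploration:

$$R^C=K\cdot\#\{t\text{ not steady}\},\qquad R^A=\sum_{t\text{ calm}}\big(v_t(P_t)-w_t(A_t)\big),$$

$$R^E=\sum_{t\text{ steady}}\big(\mathrm{OPT}_t-v_t(P_t)+w_t(A_t)-\mu(A_t)\big).$$

We begin with $R^C$. Resets divide each user's stay into intervals, which we call *spells*. Let $\sigma\ge S$ be the expected number of spells, and $\delta$ the expected number of dirty calls. With $g(x)=x\min\{1,x\}$, put

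$$\Gamma=\mathbb E\sum_tg(\rho_t),\qquad Q=\mathbb E\sum_t\min\{1,\rho_t\}.$$

There is a feedback loop: new spells raise the tick rate, a high rate garbles calls, and garbled calls start new spells. The next three lemmas bound its three links.

**Lemma 2.** $\Gamma\le724L^2\sigma$.

**Lemma 3.** $\delta\le2D+5M(\Gamma+\sigma)/J$.

**Lemma 4.** $\sigma\le S+136KL(D+\delta)$.

Substituting Lemmas 2 and 3 into Lemma 4 gives

$$\sigma\le S+408KLD+\frac{493000\,KML^3}{J}\,\sigma .$$

The last coefficient is below $1/2$, and $\sigma$ is finite, so $\sigma=O(SK^2L^2)$. Since $\min\{1,x\}^2\le g(x)$, the Cauchy–Schwarz inequality yields

$$\Gamma=O(SK^2L^4),\qquad Q\le\sqrt{T\Gamma}=O(KL^2\sqrt{ST}).\tag{2}$$

We measure the congestion in round $t$ by

$$z_t=\begin{cases}\min\{1,3\rho_t\}&\text{if $t$ is quiet and nobody arrives in round $t+1$ or $t+2$,}\\ 1&\text{otherwise.}\end{cases}$$

**Corollary 1.** $\mathbb E\sum_tz_t=O(KL^2\sqrt{ST})$ and $\mathbb E[R^C]=O(K^4L^3\sqrt{ST})$.

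We turn to $R^A$. The next lemma says that a user can be slow to respond only if the system has been congested during her own spell.

**Lemma 5.** With probability at least $1-2T^{-2}$, every spell $I$ of every user $u$ satisfies

$$\#\{t\in I:\ t\text{ is calm and }u\text{ is wanted}\}\le16J\sum_{t\in I}z_t .$$

Summing this over all spells would lose a factor equal to the size of the crowd. We avoid that loss by assigning a price to each channel. When the price is below a level $\theta$, every waiting user whose index is at least $\theta$ is wanted. It is then enough to follow two such users at a time.

**Lemma 6.** $\mathbb E[R^A]\le64KJ\,\mathbb E\sum_tz_t+K$.

The last component is the usual cost of optimism.

**Lemma 7.** $\mathbb E[R^E]\le8K\sqrt{LST}+3K$.

Adding the bounds of Corollary 1 and Lemmas 6 and 7, with $J=O(K^3L^4)$, proves our main result.

**Theorem 1.** There is a universal constant $C$ such that, if all users employ BORA, then for all $K,S\ge1$ and $T\ge2$, all presence intervals and all reward distributions,

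$$\mathbb E[R(T)]\le C\,K^5\sqrt{ST}\,\log^6T .$$

Compared with [13], the dependence on $S$ drops from linear to a square root. The assumptions of common means, a gap and at most $K/2$ simultaneous users are all removed. Compared with [20], the same rate in $S$ and $T$ is reached for any crowd, without a clock or knowledge of $S$. The price is the factor $K^5\log^6T$, which we have not tried to optimize.

## 4 Lower bounds

We first record that the rate in $S$ and $T$ cannot be improved.

**Proposition 1.** For $K\ge1$ and $2\le S\le T$, every policy, even a centralized one, has expected regret $\Omega(\sqrt{ST})$ on some instance with $S$ users.

For fixed $K$, the minimax regret is therefore $\sqrt{ST}$ up to logarithmic factors.

Next, we show that two natural classes of policies cannot attain this rate for all $S$. Call a policy for one channel *persistent* if a user who has once transmitted without a collision transmits in all her remaining rounds. This is the rule of Musical Chairs [20], and the limit of MEGA's persistence rule as the persistence probability tends to one.

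**Theorem 2.** Let $1\le B\le T/100$ and $S\ge2$. Suppose that a policy satisfies one of the following.

- (a) It observes rewards but no collision indicator, and its expected regret is at most $B$ on every single-user instance.
- (b) It is persistent, $K=1$, and its expected regret is at most $B$ on every instance with at most two users and all means equal to $1$.

Then its expected regret is $\Omega(\min\{T,ST/B\})$ on some instance with $S$ users. In case (b), all means in this instance equal $1$.

A policy in either class that has regret $\tilde O(\sqrt T)$ for two users thus has linear regret for some $S=\tilde O(\sqrt T)$. For the same $S$ and fixed $K$, BORA has regret $\tilde O(T^{3/4})$.

## 5 Conclusion

An anonymous, changing crowd can learn to use a fixed set of channels at the rate of a central scheduler, up to logarithmic factors. Coincidences between attempts tell each user how much to slow down, so the size of the crowd never has to be known. The collision indicator and some yielding by successful users are both necessary.

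The result concerns rates. BORA has large constants and signals through collisions, and we do not propose it as a practical protocol. The optimal dependence on $K$ remains open. So do schedules that react to the users' actions, and benchmarks that give every member of the crowd a fair share.

## A Supplementary material: proofs

We use the following theorem of Shapley [22]. With nonnegative weights, the maximum weight of a bipartite matching is a monotone submodular function of the vertex set on either side, when the other side is fixed. In particular, for sets of users,

$$X'\subseteq X\ \text{ and }\ v(X')=v(X)\quad\Longrightarrow\quad v(X'\cup Y)=v(X\cup Y)\ \text{ for all }Y.\tag{3}$$

Indeed, submodularity gives $v(X\cup Y)-v(X)\le v(X'\cup Y)-v(X')$, and monotonicity gives the reverse inequality.

### A.1 Proof of Lemma 2

Let $F$ be the total number of failed ticks. A user's rate exceeds $2^{-L}$ only while $f<13L^2$, and she has at most one unfinished ping at a time. Each spell therefore contains at most $13L^2+1$ failed ticks made at such rates. The expected number of ticks made at rate $2^{-L}$ is at most $ST2^{-L}\le S$. Hence

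$$\mathbb E[F]\le(13L^2+1)\sigma+S\le15L^2\sigma .$$

Condition on $\mathcal F_{t-1}$ and write $\rho_t=\alpha_t+\beta_t+\gamma_t$. Here $\alpha_t$ is the total rate of the free users with $d_u\ge t+2$, $\beta_t$ is that of the engaged users, and $\gamma_t$ is that of the rest. Note that $\sum_t\gamma_t\le2S$.

A user $u$ of the first group starts a ping with probability at least $r_u(t)/2$. Suppose that she does. If another user of this group also starts a ping, her tick fails. If she ticks again in round $t+1$, which has probability $r_u(t)$, that tick fails. At least one of these happens with probability at least

$$1-e^{-\alpha_t/2}\ge\tfrac13\min\{1,\alpha_t\}.$$

Every tick of an engaged user fails. The conditional expected number of users with a failed tick in round $t$ or $t+1$ is thus at least $g(\alpha_t)/6+\beta_t$. Summing over $t$,

$$\mathbb E\sum_t\big(g(\alpha_t)/6+\beta_t\big)\le2\,\mathbb E[F].$$

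For $x,y\ge0$ we have $g(x+y)\le4g(x)+2y$, as the cases $y\le x$ and $y>x$ show. Therefore $\Gamma\le48\,\mathbb E[F]+4S\le724L^2\sigma$. ∎

### A.2 Proof of Lemma 3

Call a tick in round $t$ *crowded* if there is another tick in $[t-3M,t]$. We divide dirty calls into three classes.

*Calls started by a crowded tick.* The expected number of ticks that share their round with another tick is at most $\Gamma$.

Now suppose that $[t-3M,t-1]$ contains a tick, and let $s$ be its last round with one. Rates are at most $1$ and do not increase within a spell, so

$$\rho_t\le\rho_s+\#\{\text{spells starting in }(s,t]\}.$$

Each $s$ and each spell is used for at most $3M$ values of $t$. Also,

$$\mathbb E\big[\rho_s\mathbf 1\{\text{round }s\text{ has a tick}\}\big]\le\mathbb E[g(\rho_s)].$$

The expected number of crowded ticks is therefore at most $(3M+1)\Gamma+3M\sigma$. Given $\mathcal F_{t-1}$ and the ticks of round $t$, each tick starts a call with probability at most $1/J$. This class contributes at most $((3M+1)\Gamma+3M\sigma)/J$.

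*Other calls with an event in $[t-3M,t+M]$, where $t$ is the starting round.* Uncrowded ticks are more than $3M$ rounds apart. Each event accounts for at most two such calls, giving at most $2D$ in total.

*The remaining dirty calls.* Such a call is the only tick of a quiet round $t$. There is no arrival or departure in $[t,t+M]$, and there is another tick in $(t,t+M-1]$. By Lemma 1(3), the rates stay fixed until that tick. Given $\mathcal F_{t-1}$, the probability of such a call is at most

$$(\rho_t/J)\min\{1,M\rho_t\}\le Mg(\rho_t)/J.$$

This class contributes at most $M\Gamma/J$. Adding the three bounds proves the lemma. ∎

### A.3 Proof of Lemma 4

Let $U$ be the number of useful calls. A free waiting user can gain a channel only through a useful call of her own. The number of resets caused by losing a channel is therefore at most $U$, and $\sigma\le S+2\,\mathbb E[U]$.

Divide the useful clean calls into *runs*. Two consecutive ones belong to the same run if no event and no start of a dirty call lies between them. The first run is preceded by an arrival, so the expected number of runs is at most $D+\delta$.

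Whether a run begins in round $t_0$ is determined by $\mathcal F_{t_0+M-1}$. We show that, given this history, its expected length is at most $67KL$. This gives $\mathbb E[U]\le\delta+67KL(D+\delta)$, which proves the lemma.

*The wanted users.* Call a quiet round $t>t_0$ *live* if $[t_0,t]$ contains no event and no dirty call started in $[t_0,t-1]$. This is determined by $\mathcal F_{t-1}$, since in a quiet round all earlier calls have ended.

Up to a live round, the users and indices are fixed, so we write $v$ for $v_t$. By Lemma 1 and its proof, the assignment changes from one live round to the next only through a useful clean call. In a live round we thus have $w_t(A_t)=v(H_t)$, and the set of wanted users is

$$V_t=\{x\in P_t:\ v(H_t\cup\{x\})>v(H_t)\}.$$

A useful clean call by $x$ replaces the holder set $H$ by some $H'\subseteq H\cup\{x\}$ with $v(H')=v(H\cup\{x\})$. By (3),

$$v(H'\cup Y)=v(H\cup\{x\}\cup Y)\quad\text{for all }Y.\tag{4}$$

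Together with submodularity, this shows that $V_t$ only shrinks along live rounds, and that $x$ leaves it. Members of $V_t$ hold no channel, so those who remain in it have not been reset. Their rates do not increase.

The total rate $W_t=\sum_{x\in V_t}r_x(t)$ is therefore nonincreasing along live rounds. It lies in $[2^{-L},2^L]$ while $V_t\ne\emptyset$. For $-L\le j\le L$, let *phase* $j$ consist of the live rounds with $W_t\in(2^{j-1},2^j]$.

*Picks.* A *pick* is a live round in which exactly one member of $V_t$ starts a call. Every call of the run after the first is a pick. If the call of a pick is dirty, no later round is live.

Condition on the history before the first round of a phase. Let $H$ be the holder set at that time, and let $\pi_x=r_x/W$ for each user then wanted. In any round $t$ of the phase, the members of $V_t$ start calls independently, with probabilities $p_x=r_x(t)/J\le1/2$. Given that the round is a pick, the caller is $x$ with probability

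$$\frac{p_x/(1-p_x)}{\sum_{y\in V_t}p_y/(1-p_y)}\le\frac{2r_x(t)}{W_t}\le4\pi_x .$$

By successive conditioning, the probability that the phase has at least $m$ picks, the first $m$ made by $x_1,\dots,x_m$ in this order, is at most $\prod_i4\pi_{x_i}$.

*Counting orders.* By (4), such a sequence must satisfy

$$v(H\cup\{x_1,\dots,x_i\})>v(H\cup\{x_1,\dots,x_{i-1}\}),\qquad i=1,\dots,m.$$

In particular, its elements are distinct. A set $X$ of size $m$ has at most $K^m$ orderings with this property. Indeed, the last element must be matched in every maximum-weight matching of $H\cup X$. This leaves at most $K$ choices, and we continue by induction on $m$.

The sum of $\prod_{x\in X}\pi_x$ over all sets of size $m$ is at most $1/m!$. Hence

$$\mathbb P[\text{the phase has at least }m\text{ picks}]\le\frac{(4K)^m}{m!}\le\Big(\frac{4eK}{m}\Big)^m .$$

This is at most $2^{-m}$ for $m\ge22K$, so a phase has at most $22K$ picks in expectation. The expected length of the run is at most $1+22K(2L+1)\le67KL$. ∎

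### A.4 Proof of Corollary 1

The expected number of rounds with a tick is at most $Q$. Since $x\le\min\{1,x\}+g(x)$, the expected number of calls is at most $(Q+\Gamma)/J$. The expected number of rounds that are not quiet is therefore at most

$$6Q+3M\big(D+(Q+\Gamma)/J\big)\le7Q+\Gamma+3MD .$$

It follows that $\mathbb E\sum_tz_t\le10Q+\Gamma+3MD+2S$.

A quiet round $t$ that is not steady falls into one of four classes.

- It has a tick. In expectation there are at most $Q$ such rounds.
- The interval $[t,t+M]$ contains an event. There are at most $(M+1)D$ such rounds.
- It has $\rho_t>1/(2M)$. In expectation there are at most $2MQ$ such rounds.
- None of the above holds, and some holder is within $M$ samples of an update. She then collects a sample in round $t$, so there are at most $MSK(L+1)\le MD$ such rounds.

By (1), $S\le\sqrt{ST}/(K^4L^6)$. Both $\Gamma=O(SK^2L^4)$ and $MD=O(SK^3L^2)$ are thus $O(\sqrt{ST})$. The two claims now follow from (2) and $M=O(K^2L)$. ∎

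### A.5 Proof of Lemma 5

Divide each spell into *stages*, the maximal intervals on which the user's rate is constant. The count $f$ grows by at most two in a round, so successive stages have rates $1,1/2,1/4,\dots$

*Step 1: a wanted user is soon served.* Suppose that $t$ is calm and $u$ starts a call in round $t$. If there is no other tick in $[t,t+M-1]$, no holder reaches an index update, and the call is clean. By Lemma 1(3) and a union bound, the probability given $\mathcal F_{t-1}$ that $u$ starts a clean call in round $t$ is at least

$$\frac{r_u(t)}J(1-M\rho_t)\ge\frac{r_u(t)}{2J}.$$

If $u$ is wanted, such a call ends her spell before the next calm round. Whether it occurred is also determined before the next calm round.

Fix $u$ and $s$, and condition on a history in which a stage of $u$ with rate $r$ starts in round $s$. The probability that she is wanted in more than $8JL/r$ calm rounds of this stage is at most

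$$\big(1-r/(2J)\big)^{8JL/r}\le e^{-4L}\le T^{-4}.$$

There are at most $T^2$ pairs $(u,s)$. With probability at least $1-T^{-2}$, no stage exceeds this bound.

*Step 2: failures certify congestion.* Let $Y_t$ indicate that $u$ ticks in round $t$ and that this tick fails. It is determined by $\mathcal F_{t+2}$. Setting $r_u(t)=0$ when $u$ is absent, we claim that

$$\mathbb E[Y_t\mid\mathcal F_{t-1}]\le r_u(t)z_t .$$

This is immediate if $z_t=1$. Otherwise $t$ is quiet, so $u$ is free, and her tick can fail only as a ping. Suppose that no other user ticks in $[t,t+2]$. The only other user who can transmit on channel 1 is then its holder. By Lemma 1(2), if that holder collides in rounds $t$ and $t+1$, she pauses in round $t+2$. So the ping does not fail. Nobody arrives in rounds $t+1$ and $t+2$, and the other users' rates stay fixed until one of them ticks. Such a tick has probability at most $3\rho_t$, which proves the claim.

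Since $1+(e-1)q\le e^{2q}$ for $q\ge0$, the partial products of $\exp(Y_t-2r_u(t)z_t)$ along $t=s,s+3,s+6,\dots$ form a nonnegative supermartingale. By the maximal inequality, it ever exceeds $e^{3L}$ with probability at most $e^{-3L}\le T^{-4}$.

Take a union bound over $(u,s)$, and split each interval into three such progressions. With probability at least $1-T^{-2}$, every user and every interval $I'$ satisfy

$$\sum_{t\in I'}Y_t\le2\sum_{t\in I'}r_u(t)z_t+9L.\tag{5}$$

*Step 3: comparing consecutive stages.* Assume the conclusions of both steps. Let $I'$ be a stage of rate $r$ that is followed by another stage of the same spell. At least $13L-1$ failures were added to $f$ during $I'$. At most one of them came from a tick made before $I'$. Hence $\sum_{t\in I'}Y_t\ge11L$, and (5) gives $\sum_{t\in I'}z_t\ge L/r$.

The next stage has rate $r/2$. By Step 1, the number of its calm rounds in which $u$ is wanted is at most

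$$16JL/r\le16J\sum_{t\in I'}z_t .$$

The first stage of a spell has rate $1$, so it contains no calm round. Summing over the other stages proves the lemma. ∎

### A.6 Proof of Lemma 6

Assume the conclusion of Lemma 5, and put $Z=\sum_tz_t$.

*A covering bound.* Let $\mathcal I$ be a family of spells and $E$ a set of calm rounds contained in their union. Suppose that, for each $I\in\mathcal I$, the owner of $I$ is wanted in every round of $E\cap I$. Then

$$|E|\le32JZ.\tag{6}$$

To see this, take a minimal subfamily with the same union. Among three intervals with a common point, one lies in the union of the other two. Each round therefore belongs to at most two members of the subfamily. Summing Lemma 5 over them gives (6).

*Holders on the wrong channels.* If $v_t(H_t)>w_t(A_t)$, every present user is wanted. Applying (6) to the family of all spells gives

$$\sum_{t\text{ calm}}\big(v_t(H_t)-w_t(A_t)\big)\le32KJZ.\tag{7}$$

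*Users who should be holders.* Fix a calm round $t$. Write $v_t^{-C}$ for the maximum weight when the channels in a set $C$ are removed. Define the *price* of channel $k$ by

$$p_k(t)=v_t(H_t)-v_t^{-\{k\}}(H_t)\ge0 .$$

Take a maximum-weight matching of $P_t$. Let $C$ be the set of channels it gives to users outside $H_t$, and let $u(k)$ be the user on $k\in C$. Submodularity in the channels gives

$$v_t(P_t)\le\sum_{k\in C}w_{u(k),k}+v_t^{-C}(H_t)\le v_t(H_t)+\sum_{k\in C}\big(w_{u(k),k}-p_k(t)\big).$$

Consequently,

$$v_t(P_t)-v_t(H_t)\le\sum_{k=1}^K\int_0^1\mathbf 1\{t\in E_{k,\theta}\}\,d\theta,\tag{8}$$

where $E_{k,\theta}$ is the set of calm rounds $t$ in which $p_k(t)<\theta\le w_{u,k}$ for some $u\in P_t\setminus H_t$.

By the reset rule, a user who is waiting in a calm round holds no channel at any time during her current spell. Her indices are constant on that spell. Let $\mathcal I_{k,\theta}$ be the family of spells whose owner $u$ holds no channel throughout and has $w_{u,k}\ge\theta$. This family covers $E_{k,\theta}$.

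If $u$ owns $I\in\mathcal I_{k,\theta}$ and $t\in E_{k,\theta}\cap I$, then

$$v_t(H_t\cup\{u\})\ge w_{u,k}+v_t^{-\{k\}}(H_t)>v_t(H_t)\ge w_t(A_t),$$

so $u$ is wanted. By (6), $|E_{k,\theta}|\le32JZ$ for all $k$ and $\theta$.

Summing (8) over calm rounds and adding (7) gives $R^A\le64KJZ$. The exceptional event of Lemma 5 contributes at most $KT\cdot2T^{-2}\le K$ to the expectation. ∎

### A.7 Proof of Lemma 7

The samples of each user and channel can be taken from an i.i.d. sequence drawn in advance. By Hoeffding's inequality and (1), except with probability at most $2SK(L+1)e^{-4L}\le4T^{-3}$, every mean computed from $n$ samples at an update is within $\sqrt{2L/n}$ of its expectation. Assume that this holds.

If $u$ currently has $n\ge1$ samples of $k$, her last update used at least $(n+1)/2$ of them. Hence

$$\mu_{u,k}\le w_{u,k}\le\mu_{u,k}+4\sqrt{L/(n+1)}+1/T,$$

and this also holds for $n=0$. The left inequality gives $\mathrm{OPT}_t\le v_t(P_t)$.

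In a steady round, every pair of $A_t$ gains a sample. Let $n_{u,k}$ be the final sample counts. There are $SK$ of them, and their sum is at most $KT$. Therefore

$$R^E\le\sum_{u,k}8\sqrt{Ln_{u,k}}+K\le8K\sqrt{LST}+K .$$

The exceptional event contributes at most $2KT\cdot4T^{-3}\le2K$. ∎

### A.8 Proof of Proposition 1

We use the classical lower bound established in the proof of [3, Theorem 5.1]. For $2\le S\le T$, every algorithm for $S$-armed bandits has expected regret $\Omega(\sqrt{ST})$ on some instance with Bernoulli arms.

Let all $S$ users be present throughout. Give user $u$ the distribution of arm $u$ on channel 1, and reward zero on the other channels. A bandit algorithm can simulate any policy for this network. It pulls arm $u$ when user $u$ is alone on channel 1. In all other rounds it pulls an arbitrary arm and ignores the result. Its regret is at most that of the policy. ∎

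### A.9 Proof of Theorem 2

Put $h=\lfloor T/3\rfloor$. Both parts use the following lemma.

**Lemma 8.** Let $X$ be a random subset of $\{1,\dots,h\}$ with $\mathbb P[|X|\ge n]\ge1/2$, for an integer $n\ge1$. Take $S-1$ independent copies of $X$, and shift each by an independent uniform element of $\{0,\dots,h-1\}$. The expected size of their union is at least $\frac14\min\{h,(S-1)n\}$.

*Proof.* Replace each copy by its first $n$ elements, or by the empty set if it has fewer. Let $q_t$ be the probability that one shifted copy contains $t$. Then $q_t\le n/h$ and $\sum_tq_t\ge n/2$. The union contains $t$ with probability

$$1-(1-q_t)^{S-1}\ge\tfrac12\min\{1,(S-1)q_t\}\ge\tfrac12q_t\min\{h/n,S-1\}.$$

Summing over $t$ proves the lemma. ∎

*Part (a).* Let $X$ be the set of ages in $\{1,\dots,h\}$ at which a user transmits on channel 1 if all her rewards are zero. It is a function of her private randomness. Set $\epsilon=8B/h\le1/4$ and $n=\lfloor1/(2\epsilon)\rfloor$, so that $h/(32B)\le n\le h/2$.

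Consider a lone user who stays for $h$ rounds, with Bernoulli($\epsilon$) rewards on channel 1 and zero rewards elsewhere. Condition on private randomness with $|X|<n$. With probability at least $(1-\epsilon)^n\ge1/2$, she sees only zeros. She then omits channel 1 in at least $h/2$ rounds, each of which contributes $\epsilon$ to the regret. Thus

$$B\ge\mathbb P[|X|<n]\cdot\frac12\cdot\frac{\epsilon h}2=2B\,\mathbb P[|X|<n],$$

and $\mathbb P[|X|\ge n]\ge1/2$.

Now take one user who is always present and has mean $1$ on channel 1. Add $S-1$ users who each stay for $h$ rounds, with the shifts of Lemma 8. All other means are zero. The added users see only zeros, so they transmit on channel 1 according to independent copies of $X$. Each round in the union costs one unit of regret. The expected regret is at least

$$\tfrac14\min\{h,(S-1)n\}=\Omega(\min\{T,ST/B\}),$$

and some fixed choice of shifts attains this value.

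*Part (b).* Let $X$ be the set of ages in $\{1,\dots,h\}$ at which a user transmits if all her transmissions collide. Put $\ell=\lceil4B\rceil$ and $m=\lfloor h/\ell\rfloor=\Omega(T/B)$. A lone user transmits within her first $\ell$ rounds with probability at least $3/4$, since otherwise her regret exceeds $B$. By persistence, she then transmits in every later round.

Fix $0\le j<m$. Let one user be present in $[1,(j+1)\ell]$ and another in $[\ell+1,(j+2)\ell]$. Suppose that the first transmits by round $\ell$, and that the second user's set $X$ misses $(j\ell,(j+1)\ell]$. These two events are independent, and together they leave the last $\ell$ rounds idle. Hence $X$ misses this window with probability at most $4B/(3\ell)\le1/3$.

By Markov's inequality, with probability at least $1/2$ the set $X$ misses at most $2m/3$ of the $m$ windows. So $\mathbb P[|X|\ge n]\ge1/2$ for $n=\lceil m/3\rceil$.

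Finally, let one user be present throughout. Add $S-1$ users as in part (a), delayed by $\ell$ further rounds, and set all means to $1$. With probability at least $3/4$, independently of the others, the first user transmits in every round after $\ell$. All transmissions of the others then collide, and each round containing one is lost. By Lemma 8, the expected regret is at least

$$\tfrac3{16}\min\{h,(S-1)n\}=\Omega(\min\{T,ST/B\}).$$

Again, some fixed choice of shifts attains this value. ∎
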